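# Using traces of local chain maps to estimate the Betti numbers of a principal structure up to the optimal noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite sample in $\mathbb R^d$ lying near an unknown compact set $K$ of reach at least $\tau$. Every observation is within $\delta$ of $K$, and every point of $K$ is within $\varepsilon$ of an observation. We prove that, if $\varepsilon+\delta<\tau$, the rational Betti number of $K$ of any fixed degree can be computed in polynomial time from $\varepsilon,\delta,\tau$ and the pairwise distances, whatever the value of $d$. No method works for all such sets when $\varepsilon+\delta\ge\tau$. The estimator is the stationary value of $\operatorname{tr}(\varphi^2)$ on an affine space of endomorphisms of the homology of a Čech complex. It stays correct at noise levels where the barcodes of the union of balls no longer determine the answer, and where fitting a set $K$ exactly to the data is NP-hard. When $K$ is a closed manifold of known dimension $1$ or $2$, we also obtain its homeomorphism type in polynomial time.

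**Key Words:** geometric inference, reach, Betti numbers, Čech complex, persistent homology, support estimation.

## 1 Introduction

Suppose that the observations $\mathcal X_n=\{X_1,\dots,X_n\}\subset\mathbb R^d$ come from a distribution whose support $S$ is a noisy version of an unknown compact set $K$, the principal structure. Aaron [1] estimates $S$ and its topology with a restriction of the Delaunay polyhedron. That paper ends by asking whether $K$ can be recovered instead of $S$, and it notes that its own method requires a small ambient dimension.

Noise can add components and holes, so $S$ and $K$ may have very different topologies. We assume nothing about the noise except a bound on its size.

**Definition 1.** *A set $A$ is an $(\varepsilon,\delta)$-approximation of $K$ if $K\subset A+\varepsilon\overline{\mathcal B}$ and $A\subset K+\delta\overline{\mathcal B}$.*

The case $\varepsilon=\delta$ is a bound on the Hausdorff distance. The case $\varepsilon=0$ describes a support that contains its principal structure.

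**Definition 2** (Reach [12])**.** *A compact set $K$ has reach at least $\tau$ if every point $x$ at distance less than $\tau$ from $K$ has a unique nearest point $\pi(x)$ in $K$.*

We ask for which $(\varepsilon,\delta)$ the data determine the Betti numbers of $K$, and for which $(\varepsilon,\delta)$ an efficient algorithm can find them. For rational coefficients the two answers coincide: the condition is $\varepsilon+\delta<\tau$.

### 1.1 Union of balls methods

Niyogi, Smale and Weinberger [17] showed that a union of balls centered on the sample has the homotopy type of a manifold $K$ when $\varepsilon$ and $\delta$ are small. This was extended to other sets and other complexes in [9], [5], [15] and, recently, [14].

For sets of positive reach, Attali et al. [3] obtained the condition $\varepsilon+\sqrt2\,\delta\le(\sqrt2-1)\tau$. They proved it to be tight for a union of balls. This leaves open what other estimators can do.

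### 1.2 Persistent homology

One can instead count the classes that survive from one radius to a larger one. By [10] and [11], this gives the Betti numbers when the Hausdorff distance is less than $\tau/4$. We show in Section 3.2 that no way of reading these barcodes reaches the optimal noise level. Table 1 compares the methods.

| method | $\varepsilon=\delta$ | $\varepsilon=0$ |
|---|---|---|
| one union of balls [3] | works up to $0.17\tau$ | works up to $0.29\tau$ |
| barcodes of the union of balls | work below $\tau/4$, fail from $4\tau/9$ | work below $2\tau/3$, fail from $2\tau/3$ |
| the present estimator | works below $\tau/2$ | works below $\tau$ |
| any method | fails from $\tau/2$ | fails from $\tau$ |

Table 1: Values of $\delta$ that can be handled for all sets of reach at least $\tau$.

### 1.3 Fitting methods

A third approach is to search for a set of reach $\tau$ that is compatible with the data, and to return its Betti numbers. This is correct whenever $\varepsilon+\delta<\tau$ (Property 1), but the search is NP-hard (Property 4). Related hardness results, about realizing a persistent homology group by a subcomplex, are given in [4] and [2]. In those works the Betti numbers are already known from persistence.

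### 1.4 The proposed estimator

We compute the Betti numbers without building any set that has them. Fix a degree $j\ge0$ and two radii $0<r\le\rho$. For a nonempty $\sigma\subset\mathcal X_n$, put
$$C(\sigma)=\bigcap_{y\in\sigma}\overline{\mathcal B}(y,r).$$
The Čech complex $\mathcal C$ consists of the $\sigma$ with $C(\sigma)\neq\emptyset$. For such a simplex, put
$$D(\sigma)=\bigcap_{c\in C(\sigma)}\overline{\mathcal B}(c,\rho).$$
We write $\sigma\to\sigma'$ when $D(\sigma)\cap C(\sigma')\ne\emptyset$. For two vertices, this means that their distance is at most $\rho$.

**Definition 3** (Local chain map)**.** *Let $A$ and $B$ be subcomplexes of $\mathcal C$. A local chain map from $A$ to $B$ is a family of linear maps $\varphi$ from the $q$-chains of $A$ to the $q$-chains of $B$, for $0\le q\le j+1$, such that:*

1. *$\partial\varphi=\varphi\partial$, and $\varphi$ preserves the sum of the coefficients of a $0$-chain;*
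2. *$\varphi(\sigma)$ is a linear combination of simplexes $\sigma'$ with $\sigma\to\sigma'$.*

These conditions are linear equations. The local chain maps from $\mathcal C$ to itself therefore induce an affine space $\mathcal A_j$ of endomorphisms of $H_j(\mathcal C)$.

**Definition 4** (Trace estimator)**.** *An element $E\in\mathcal A_j$ is stationary if $\operatorname{tr}(E\varphi)$ takes the same value for all $\varphi\in\mathcal A_j$. When there is one, we put*
$$\hat\beta_j=\operatorname{tr}(E^2).$$

The stationary elements are the critical points of $\operatorname{tr}(\varphi^2)$ on $\mathcal A_j$. If $E$ and $E'$ are both stationary, then $\operatorname{tr}(E^2)=\operatorname{tr}(EE')=\operatorname{tr}(E'^2)$, so the value does not depend on the choice.

The idea is the following. The homology of $K$ is a direct summand of the homology of $\mathcal C$, and the Betti number is the trace of the corresponding projection. The data need not determine this projection. However, it is stationary, and any other solution of the same linear equations gives the same value.

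When $j=0$ and $\mathcal C$ has no edges, this is a known double counting argument. All perfect codes of a graph have the same size [6], and all weightings of a symmetric matrix have the same sum [16]. Comparing two spaces through maps that move points a short distance is also classical (see [18]). To our knowledge, the use of the trace form on homology, and the resulting algorithm, are new.

### 1.5 Definitions and notations

$\mathcal B(x,r)$ and $\overline{\mathcal B}(x,r)$ are the open and closed balls, and $\overline{\mathcal B}$ is the closed unit ball. Chains and homology have rational coefficients, and $\beta_j(K)=\dim H_j(K)$. A closed manifold is compact, has no boundary, and may be disconnected. We write e.a.s. for "eventually almost surely".

If $d<2j+5$, we regard $\mathbb R^d$ as a subspace of $\mathbb R^{2j+5}$ when computing the estimator. This changes neither the distances nor the reach.

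## 2 Case when $\varepsilon+\delta$ is smaller than the reach

### 2.1 Hypotheses

- **H1:** $K$ is a nonempty compact set of reach at least $\tau$.
- **H2:** $\mathcal X_n$ is an $(\varepsilon,\delta)$-approximation of $K$, with $\varepsilon+\delta<\tau$.
- **H3:** the radii satisfy $\varepsilon<r$ and $r+\delta\le\rho<\tau$.

Under **H2**, one valid choice is $r=\varepsilon+(\tau-\varepsilon-\delta)/2$ and $\rho=r+\delta$.

### 2.2 Recovery of the Betti numbers

We first record an elementary fact, which shows that the problem is well posed.

**Property 1.** *If one set is an $(\varepsilon,\delta)$-approximation of two compact sets of reach at least $\tau$, and $\varepsilon+\delta<\tau$, then these two sets are homotopy equivalent.*

Our main result is that no further condition is needed for efficient computation.

**Theorem 1.** *Under **H1**, **H2** and **H3**, for every $j\ge0$, the space $\mathcal A_j$ has a stationary element and*
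$$\hat\beta_j=\beta_j(K).$$
*For fixed $j$, $\hat\beta_j$ can be computed in polynomial time from $r$, $\rho$ and the squared pairwise distances, given as rational numbers. The algorithm does not depend on $d$.*

### 2.3 Curves and surfaces

The Betti numbers can also be found component by component.

**Theorem 2.** *Assume **H1**, **H2** and **H3**, and let $K_1,\dots,K_m$ be the connected components of $K$. For fixed $j\ge1$, the list of vectors*
$$(\beta_1(K_i),\dots,\beta_j(K_i)),\qquad 1\le i\le m,$$
*can be computed, up to order, in polynomial time from the same input.*

*In particular, if $K$ is a closed manifold of known dimension $1$ or $2$, one can compute in polynomial time an abstract simplicial complex whose polyhedron is homeomorphic to $K$.*

### 2.4 Random samples

**Theorem 3.** *Let $\mathcal X_n$ be an i.i.d. sample from a probability measure $\mu$ with support $S$. Assume **H1**, and assume that $S$ is an $(\varepsilon,\delta)$-approximation of $K$ with $\varepsilon+\delta<\tau$.*

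1. *Assume **H3**, and put $u=(r-\varepsilon)/4$ and $p=\inf_{x\in S}\mu(\mathcal B(x,u))$. Then $p>0$, and $\hat\beta_j=\beta_j(K)$ for all $j$ with probability at least $1-e^{-np}/p$.*
2. *Assume that $K\subset S$, and that there are $b,c>0$ with $\mu(\mathcal B(x,t))\ge ct^b$ for all $x\in S$ and $t\le1$. Take $r_n=\tau/\ln n$ and $\rho_n=\tau-r_n$. Then $\hat\beta_j=\beta_j(K)$ for all $j$, e.a.s.*

In the second statement only $\tau$ has to be known. Its mass condition holds for a density bounded below on a standard support, as in [1].

### 2.5 An example

Let $\mathcal X_n$ be the vertex set of a regular polygon with $n=3q$ sides of length $\delta$, where $q\ge5$. Take $\varepsilon=0$, $\tau=1.4\,\delta$, and $r$ small. Keeping every third vertex gives a compatible set $K$, with $\beta_0(K)=q$. There are three such sets, and the data give no reason to prefer one. A union of equal balls has either $3q$ components or a single one.

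The complex $\mathcal C$ has no edges, and each vertex is related to itself and to its two neighbors. The matrix $E$ that has the entry $1/3$ on each related pair is stationary. It is not a projection and corresponds to no set, but $\operatorname{tr}(E^2)=q$.

## 3 Optimality and comparison with other methods

### 3.1 Case when $\varepsilon+\delta$ is at least the reach

**Property 2.** *Let $\varepsilon+\delta\ge\tau$ and $j\ge0$. There is a compact set $S\subset\mathbb R^{j+1}$ that is an $(\varepsilon,\delta)$-approximation of two sets of reach at least $\tau$ with different $\beta_j$. If $\delta\ge\tau/2$, both sets can be taken to be smooth closed manifolds of dimension $j$.*

For a sample drawn on this $S$, any estimator is wrong with probability at least $1/2$ for one of the two sets, whatever the sample size.

### 3.2 The limit of persistent homology

By the barcodes of a compact set $S$ we mean those of the filtration $(S+t\overline{\mathcal B})_{t\ge0}$, in all degrees.

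**Property 3.** *In each of the following cases, there are planar compact sets $S_1,S_2$ with the same barcodes that are $(\varepsilon,\delta)$-approximations of sets $K_1,K_2$ of reach at least $\tau$, with $\beta_1(K_1)\ne\beta_1(K_2)$:*

1. *$\varepsilon=0$ and $\delta\ge2\tau/3$;*
2. *$\varepsilon=\delta\ge4\tau/9$.*

*The first bound is exact. If **H1** holds and $K\subset S\subset K+\delta\overline{\mathcal B}$ with $\delta<2\tau/3$, then $\beta_j(K)$ is the rank of $H_j(S)\to H_j(S+\frac\delta2\overline{\mathcal B})$.*

### 3.3 The cost of fitting

**Property 4.** *Take $\varepsilon=0$, $\delta=1$ and $\tau=\sqrt5/2$. Consider the finite sets $\mathcal X_n\subset\mathbb Z^d$, with $d$ part of the input, for which some $K$ satisfies **H1** and **H2**. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds such a $K$ for all these inputs.*

Theorem 1 applies to the same inputs, and gives the number of points of $K$.

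## 4 Conclusion and perspectives

For sets of positive reach, the condition $\varepsilon+\delta<\tau$ is the exact limit both for identifying the rational Betti numbers and for computing them efficiently. Under this condition, we recover the topological type of the principal structure asked for in [1] when it is a closed curve or surface.

The method has limits. Its running time has an exponent that grows linearly with $j$, and we have not implemented it. Over $\mathbb F_p$, the trace gives the Betti number only modulo $p$. The homotopy type is determined by Property 1, but we do not know how to build it in polynomial time in general. Finally, if $K$ is known to be a closed manifold, we have proved the condition optimal only for $\delta\ge\tau/2$.

## A Some useful lemmas

We use two facts from [12, Theorem 4.8]. Under **H1**, the map $\pi$ is continuous on $\{x:\operatorname{dist}(x,K)<\tau\}$. If $s=\operatorname{dist}(x,K)\in(0,\tau)$, then the open ball of radius $\tau$ centered at
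$$o=\pi(x)+\tau\,\frac{x-\pi(x)}{s}\tag{1}$$
does not meet $K$. The next lemma is essentially known (see [12], [5], [8]), and we include its proof.

**Lemma 1.** *Assume **H1**.*

*(a) If $D$ is the intersection of a nonempty family of closed balls of radius $\rho<\tau$, then $K\cap D$ is empty or contractible.*

*(b) If $a\in K$ and $0\le R<2\tau$, then $K\cap\overline{\mathcal B}(a,R)$ is contractible.*

*Proof.* Let $a,b\in K$ with $\|a-b\|<2\tau$, and let $x\in[a,b]$. Then $s=\operatorname{dist}(x,K)\le\|a-b\|/2<\tau$. So $(b,t)\mapsto\pi((1-t)b+ta)$ is a continuous contraction to $a$. It remains to check that $\pi(x)$ stays in the required set.

For (b), since $b\in K$, we have
$$\|\pi(x)-a\|\le\|\pi(x)-x\|+\|x-a\|\le\|b-x\|+\|x-a\|=\|b-a\|.$$

For (a), suppose that $a,b\in\overline{\mathcal B}(c,\rho)$. We may assume $s>0$, and we take $o$ as in (1). The function $z\mapsto\|z-c\|^2-\|z-o\|^2$ is affine. It is at most $\rho^2-\tau^2$ at $a$ and $b$, and so also at $x$. Since $\|x-o\|=\tau-s$,
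$$\|x-c\|^2\le\rho^2-2\tau s+s^2\le(\rho-s)^2.$$
As $s\le\rho$, we get $\|\pi(x)-c\|\le s+\|x-c\|\le\rho$. □

**Lemma 2.** *Let $\mathcal A$ be an affine space of endomorphisms of a finite dimensional rational vector space $V$. Let $F:V\to W$ and $G:W\to V$ be linear maps such that*
$$GF\in\mathcal A\qquad\text{and}\qquad F\varphi G=\mathrm{Id}_W\ \text{ for all }\varphi\in\mathcal A.$$
*Then $GF$ is stationary, and every stationary $E$ satisfies $\operatorname{tr}(E^2)=\dim W$.*

*Proof.* The map $F$ is onto, so $W$ has finite dimension. Put $e=GF$. For every $\varphi\in\mathcal A$,
$$\operatorname{tr}(e\varphi)=\operatorname{tr}(F\varphi G)=\dim W.$$
Thus $e$ is stationary. If $E$ is stationary, then $\operatorname{tr}(E^2)=\operatorname{tr}(Ee)=\operatorname{tr}(eE)=\dim W$. □

**Lemma 3.** *The identity is a local chain map.*

*Proof.* Take $c_0\in C(\sigma)$, and let $c'$ be its projection on the convex hull of $\sigma$. The projection does not increase distances to the vertices, so $c'\in C(\sigma)$. For each $c\in C(\sigma)$, the convex hull lies in $\overline{\mathcal B}(c,r)$, so $c'\in D(\sigma)$. Hence $\sigma\to\sigma$. □

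## B Proofs of Property 1 and Theorem 1

### B.1 Proof of Property 1

Call the two sets $K$ and $K'$. Their Hausdorff distance is at most $\varepsilon+\delta<\tau$, so each projects continuously into the other. The composite $h:K\to K$ moves points by less than $2\tau$. Therefore $\pi((1-t)a+th(a))$ is a homotopy from the identity to $h$. The same holds for $K'$. □

### B.2 Two chain maps

Assume **H1**, **H2** and **H3**. Choose $\eta>0$ with
$$\varepsilon+\eta\le r\qquad\text{and}\qquad 2\rho+j\eta<2\tau.$$
For a singular $q$-simplex $s$, write $|s|$ for its image and $s_0,\dots,s_q$ for its vertices. Call $s$ small if $|s|$ has diameter at most $\eta$. Small chains compute the singular homology of $K$ [13, Proposition 2.21].

**From $\mathcal C$ to $K$.** If $y\in\sigma$ and $c\in C(\sigma)$, then $\|\pi(y)-c\|\le\delta+r\le\rho$. So $K\cap D(\sigma)$ is not empty, and it is contractible by Lemma 1(a). These sets increase with $\sigma$, because $C(\sigma)$ decreases.

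Send each vertex $y$ to $\pi(y)$. By induction on the dimension, choose for $f(\sigma)$ a singular chain of $K\cap D(\sigma)$ with boundary $f(\partial\sigma)$. This defines a chain map $f$ in degrees at most $j+1$. Composing it with a fixed large power of the barycentric subdivision, we may assume that its values are small chains. We still have
$$f(\sigma)\text{ is a chain of }K\cap D(\sigma).\tag{2}$$

**From $K$ to $\mathcal C$.** For each $a\in K$, choose an observation $v(a)$ within $\varepsilon$ of $a$. If $s$ is small, every point of $|s|$ is within $\varepsilon+\eta\le r$ of each $v(s_i)$. Hence
$$|s|\subset C(\{v(s_0),\dots,v(s_q)\}).\tag{3}$$
We can thus define a chain map $g$, from small chains to chains of $\mathcal C$, by $g(s)=[v(s_0),\dots,v(s_q)]$. This oriented simplex is zero when a vertex is repeated.

Both $f$ and $g$ preserve the sum of the coefficients of a $0$-chain.

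**Lemma 4.** *The chain map $gf$ is local.*

*Proof.* Suppose that $\sigma'$ occurs in $gf(\sigma)$. Then $\sigma'=\pm g(s)$ for some $s$ that occurs in $f(\sigma)$. By (2) and (3), $|s|\subset D(\sigma)\cap C(\sigma')$. □

**Lemma 5.** *Let $K'$ be a union of components of $K$, and suppose that $g$ sends the small chains of $K'$ into a subcomplex $A$. For every local chain map $\varphi$ defined on $A$, the map $f\varphi g$ sends small chains of $K'$ to chains of $K'$. It induces the identity on $H_q(K')$ for $q\le j$.*

*Proof.* Put $\psi=f\varphi g$. Let $s$ be a small simplex of $K'$ with $\sigma=g(s)\ne0$. By (3), $s_0\in C(\sigma)$.

If $\sigma'$ occurs in $\varphi(\sigma)$, there is a point $c'\in D(\sigma)\cap C(\sigma')$. From $c'\in D(\sigma)$ we get $\|c'-s_0\|\le\rho$. From $c'\in C(\sigma')$ we get $D(\sigma')\subset\overline{\mathcal B}(c',\rho)$. With (2), this shows that
$$\psi(s)\text{ is a chain of }K\cap\overline{\mathcal B}(s_0,2\rho).\tag{4}$$
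This also holds when $g(s)=0$.

We now define a chain homotopy $h$ by induction on $q\le j$. For a small $q$-simplex $s$, the chain $h(s)$ will lie in
$$U_s=K\cap\overline{\mathcal B}(s_0,\,2\rho+q\eta).$$
This set is contractible by Lemma 1(b). In particular it is contained in $K'$.

The first vertex of each face of $s$ is within $\eta$ of $s_0$, so $h(\partial s)$ is a chain of $U_s$. By (4) and the induction hypothesis,
$$\psi(s)-s-h(\partial s)$$
is a cycle of $U_s$. When $q=0$, the last term is absent and the coefficients sum to zero. We take for $h(s)$ a chain of $U_s$ bounded by this cycle.

For every small cycle $z$ of degree at most $j$, we obtain $\psi(z)-z=\partial h(z)$. □

### B.3 Correctness

Take $V=H_j(\mathcal C)$ and $W=H_j(K)$, and let $F$ and $G$ be induced by $f$ and $g$. Lemma 4 gives $GF\in\mathcal A_j$. Lemma 5 gives $F\varphi G=\mathrm{Id}_W$ for all $\varphi\in\mathcal A_j$. By Lemma 2, a stationary element exists and $\hat\beta_j=\beta_j(K)$.

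### B.4 Running time

There are at most $n^{j+2}$ simplexes of dimension at most $j+1$. The relation $\sigma\to\sigma'$ reads
$$\exists c'\in C(\sigma')\quad\forall c\in C(\sigma):\ \|c-c'\|\le\rho.$$
It involves at most $2j+4$ observations, whose affine hull has dimension at most $2j+3$.

Fix a space of dimension $2j+5$ that contains this hull. An isometry fixing the observations moves $c'$ into this space. A second isometry, which also fixes $c'$, moves $c$ into it. The formula therefore has the same truth value in $\mathbb R^{2j+5}$.

It is thus a first order condition on the squared distances, $r$ and $\rho$, with a number of variables that depends only on $j$. By quantifier elimination [7], it is equivalent to a fixed Boolean combination of polynomial inequalities. The same is true of the condition $C(\sigma)\ne\emptyset$. So the needed part of $\mathcal C$ and the relation $\to$ are computed in polynomial time.

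Local chain maps are the solutions of a rational linear system with at most $n^{2j+4}$ unknowns. Compute cycles $z_t$ that form a basis of $H_j(\mathcal C)$, and dual cocycles $\alpha_s$. The induced matrix $(\alpha_s(\varphi z_t))_{s,t}$ is linear in $\varphi$, so we can compute a parametrization
$$\mathcal A_j=E_0+\operatorname{span}(M_1,\dots,M_k).$$
Finally, $E=E_0+\sum_i x_iM_i$ is stationary exactly when $\operatorname{tr}(EM_l)=0$ for all $l$. This is again a linear system. Each of these steps takes polynomial time [19, Chapter 3]. □

## C Proof of Theorem 2

For two connected components $A,B$ of $\mathcal C$, let $L(A,B)$ be the affine space of local chain maps from $A$ to $B$. It may be empty. Write $\operatorname{tr}_q$ for the trace on homology in degree $q$.

**Labels.** Say that $A$ has label $b\in\mathbb Q^j$ if, for every $B$ with $L(A,B)\ne\emptyset$, there is $E\in L(B,A)$ such that
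$$\operatorname{tr}_q(E\varphi)=b_q\qquad\text{for all }\varphi\in L(A,B)\text{ and }1\le q\le j.\tag{5}$$
It is enough to impose (5) on an affine basis of $L(A,B)$. Deciding whether $A$ has a label, and finding one, is then a linear problem in $b$ and the maps $E$.

Suppose that $A$ and $B$ have labels $b$ and $b'$, and that $L(A,B)\ne\emptyset$. The condition for $A$ provides $E\in L(B,A)$. The condition for $B$ then provides $E'\in L(A,B)$, and
$$b_q=\operatorname{tr}_q(EE')=\operatorname{tr}_q(E'E)=b'_q.$$
Taking $A=B$ and using Lemma 3, we see that a component has at most one label. On labelled components, write $A\sim B$ when $L(A,B)\ne\emptyset$. We have shown that this relation is symmetric and preserves labels.

**The components of $K$.** By Lemma 1(b), $K$ is locally path connected. Each $K_i$ is thus path connected, and $g$ sends its small chains into a single component $A_i$ of $\mathcal C$. The sets $K\cap D(\sigma)$ are connected and increase with $\sigma$. So $f$ sends each component $B$ of $\mathcal C$ into a single component $K_{i(B)}$. By Lemma 4, $gf$ restricts to an element of $L(B,A_{i(B)})$.

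Let $\varphi\in L(A_i,B)$. Lemma 5 with $K'=K_i$ shows that $i(B)=i$ and that
$$\operatorname{tr}_q(gf\varphi)=\operatorname{tr}_q(f\varphi g)=\beta_q(K_i).$$
This has three consequences.

- The component $A_i$ has label $(\beta_1(K_i),\dots,\beta_j(K_i))$.
- The $A_i$ are distinct, since the identity map gives $i(A_i)=i$.
- Every labelled $B$ satisfies $B\sim A_i$ for exactly one index, namely $i=i(B)$.

**Counting.** Consider the linear system, indexed by the labelled components,
$$\sum_{A\sim B}w_A=1\qquad\text{for every labelled }B.$$
The indicator of $\{A_1,\dots,A_m\}$ solves it. Compute any rational solution $w$. For each label $b$,
$$\sum_{A\text{ of label }b}w_A=\sum_{i:\,A_i\text{ of label }b}\ \sum_{A\sim A_i}w_A=\#\{i:A_i\text{ has label }b\}.$$
This gives the required list.

A closed $1$-manifold is determined by its number of components. A closed connected surface is orientable of genus $\beta_1/2$ if $\beta_2=1$. It is a connected sum of $\beta_1+1$ projective planes if $\beta_2=0$. Standard triangulations have size linear in $\beta_1+1$, and $\beta_1(K)\le\beta_1(\mathcal C)\le n^2$. □

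## D Proof of Theorem 3

Cover $S$ by finitely many open balls of radius $u/2$ centered in $S$. Each has positive mass, and each $\mathcal B(x,u)$ with $x\in S$ contains one of them. Hence $p>0$.

Take a maximal subset of $S$ with mutual distances at least $2u$. The open balls of radius $u$ around its points are disjoint, so there are at most $1/p$ of them. With probability at least $1-e^{-np}/p$, each contains an observation. On this event $\mathcal X_n$ is an $(\varepsilon+3u,\delta)$-approximation of $K$. Since $\varepsilon+3u<r$, Theorem 1 applies.

For the second statement, take $\varepsilon=0$. Then **H3** holds for large $n$, and $p\ge c(\tau/(4\ln n))^b$. The error bounds are summable, and the Borel–Cantelli lemma concludes. □

## E Proofs of the results of Section 3

### E.1 Proof of Property 2

Replace $\delta$ by $\min(\delta,\tau)$, and then decrease $\varepsilon$ so that $\varepsilon+\delta=\tau$. The shell $\{\varepsilon\le\|x\|\le\tau\}$ in $\mathbb R^{j+1}$ is an $(\varepsilon,\delta)$-approximation both of the closed ball of radius $\tau$ and of its boundary sphere. These two sets have reach at least $\tau$ and different $\beta_j$.

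If $\delta\ge\tau/2$, take instead
$$S=\big\{x:\ \varepsilon\le\big|\,\|x\|-2\tau\,\big|\le\delta\big\}.$$
It is an $(\varepsilon,\delta)$-approximation of the sphere of radius $2\tau$. It is also one of the union of the spheres of radii $\tau$ and $3\tau$, which has reach $\tau$ and twice the Betti number. □

### E.2 Proof of Property 3

**First case.** By scaling and monotonicity in $\delta$, we may take $\tau=3$ and $\delta=2$. The four sets are unions of concentric circles with the following radii.

| | $S_i$ | $K_i$ |
|---|---|---|
| $i=1$ | $3,5,7,13,15,17$ | $5,15$ |
| $i=2$ | $3,5,11,13,15,17$ | $3,11,17$ |

Each $K_i$ has reach at least $3$, and $K_i\subset S_i\subset K_i+2\overline{\mathcal B}$. The first Betti numbers are $2$ and $3$.

Both $S_i$ have four gaps of width $2$ and one of width $6$. All bars start at $0$. Each gap gives one bar in degree $0$ and one in degree $1$, which end at half its width. There is also one infinite bar in degree $0$, and one bar in degree $1$ that ends at $3$. So the barcodes agree.

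**Second case.** Take $\tau=9$ and $\varepsilon=\delta=4$, and put
$$S_2=\{\|x\|=5,\ x_2\le3\},\qquad S_1=S_2\cup\big(\{-4,4\}\times[3,9]\big),$$
$$K_1=\{\|x\|=9\},\qquad K_2=\{\|x\|\le5,\ x_2\le-1\}.$$
The circle $K_1$ has reach $9$ and $\beta_1=1$. The set $K_2$ is convex, so it has infinite reach and $\beta_1=0$.

The points of $S_1$ have norm in $[5,10]$, so they are within $4$ of $K_1$. A point of $K_1$ with $x_2\le27/5$ is at radial distance $4$ from $S_2$. Any other point of $K_1$ has $|x_1|<36/5$, and is at horizontal distance at most $4$ from one of the two segments.

Every point of $K_2$ is at radial distance at most $4$ from $S_2$. A point of $S_2$ with $1\le x_2\le3$ is within $4$ of $(x_1,-1)\in K_2$. A point of $S_2$ with $|x_2|\le1$ is within $3$ of one of the points $(\pm\sqrt{24},-1)\in K_2$. The remaining points of $S_2$ lie in $K_2$.

On the half-plane $\{x_2\le3\}$, the distances to $S_1$ and to $S_2$ are equal. Moving a point vertically down to this half-plane increases neither distance. Thus, for every $t\ge0$, both sets $S_i+t\overline{\mathcal B}$ deformation retract onto the same subset. The inclusions $S_2+t\overline{\mathcal B}\subset S_1+t\overline{\mathcal B}$ are homotopy equivalences, and the barcodes agree.

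**Exactness of the first bound.** Put $T=S+\frac\delta2\overline{\mathcal B}$. For $y\in S$, the segment $[y,\pi(y)]$ has both ends in $S$ and length at most $\delta$, so it lies in $T$. Hence $H_j(S)$ and $H_j(K)$ have the same image in $H_j(T)$. Since $3\delta/2<\tau$, the map $\pi$ retracts $T$ onto $K$. So $H_j(K)$ injects into $H_j(T)$. □

### E.3 Proof of Property 4

A perfect code of a graph is a set of vertices that meets every closed neighborhood exactly once. Deciding whether a graph $\Gamma$ has one is NP-complete [6].

Replace each edge $vw$ by a path $v,a_{vw},m_{vw},a_{wv},w$, and call the new graph $\Gamma'$. In a perfect code of $\Gamma'$, compare the closed neighborhoods of $m_{vw}$ and $a_{wv}$. This shows that $a_{vw}$ is in the code exactly when $w$ is. The code therefore restricts to a perfect code of $\Gamma$. Conversely, a perfect code of $\Gamma$ extends to $\Gamma'$ by this rule, with $m_{vw}$ added when neither $v$ nor $w$ is in the code.

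Let $(e_v)$ be an orthonormal basis indexed by the vertices of $\Gamma$. Let $\mathcal X_n$ be the image of the vertices of $\Gamma'$ under
$$v\mapsto2e_v,\qquad a_{vw}\mapsto2e_v+e_w,\qquad m_{vw}\mapsto2e_v+2e_w.$$
Adjacent vertices are at distance $1$. Vertices at graph distance $2$ are at distance $\sqrt2$ or $2$. Any other pair differs by $2$ in one coordinate and by at least $1$ in another, so its distance is at least $\sqrt5$.

With $\varepsilon=0$ and $\delta=1$, hypothesis **H2** says that $K$ is a dominating set of $\Gamma'$. Hypothesis **H1** says that its points are at least $\sqrt5$ apart, that is, at graph distance at least $3$. Together they say that $K$ is a perfect code of $\Gamma'$.

Given a polynomial time fitting algorithm, run it on $\mathcal X_n$ up to its time bound and check the output. This decides whether $\Gamma$ has a perfect code. □
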